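# Nonlinear Multiview Analysis with Partial Views: A Sharp Condition for Generic Linear Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiview analysis seeks latent components shared by several observations of the same entities. Under arbitrary nonlinear distortions, existing guarantees leave an unknown nonlinear ambiguity, unless further structure such as a parametric latent law is assumed. We show that the incompleteness of the views can remove this ambiguity. In our model, view $q$ is an unknown function of private interference and of a $d_q$-dimensional linear projection of a shared vector in $\mathbb R^K$. Suppose that the dimensions are known, that each view determines its projection, and that the latent variables have a positive continuous density on a connected product domain. For generic projections, we prove that every population optimum of deep generalized canonical correlation analysis recovers the shared vector up to an orthogonal matrix, provided that each set $I$ of views satisfies $\sum_{q\in I}(K-d_q)\ge K$ or $\sum_{q\notin I}d_q\ge K$. If this condition fails, no method can identify the vector up to an affine map. The encoders need not be smooth or invertible. Under two-sided density bounds, we also prove a global error bound that covers noisy views, and a finite-sample bound for bounded encoders that are Lipschitz in their parameters.**

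***Index Terms*—Unsupervised learning, multiview analysis, identifiability, subspace arrangements, Korn's inequality**

## I. Introduction

A physical or biological state is often recorded by several instruments. Each instrument responds to part of the state, adds its own interference, and distorts the result in an unknown way. Multiview analysis tries to recover the state from the agreement among these "views". For linear instruments, canonical correlation analysis (CCA) [1] recovers the shared components up to a matrix, regardless of the power of the interference [2]. A linear ambiguity is the desirable outcome, since linear predictors and classic source separation tools can then be applied.

Lyu and Fu [3] asked whether this guarantee survives unknown nonlinear distortion. They proved that it does when the distortion acts on each channel separately. Later work admitted arbitrary multivariate distortions, at one of two costs. Either the components are recovered only up to an unknown invertible function [5]–[8], or the latent variables or their conditional laws must belong to a special family [9]–[12]. It is natural to ask when a linear ambiguity can be reached with neither channel-wise distortions nor a parametric prior.

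We answer this question for views that depend on the shared vector through generic linear projections. There are two contributions. First, we find the exact condition on the dimensions under which such a model, with noiseless views and a positive latent density, is linearly identifiable. Whenever it holds, the ordinary criterion of deep generalized CCA (GCCA) [13] achieves identification, without a decoder or any invertibility constraint. For example, four generic views suffice if each sees the same number $d$ of directions and $K/3\le d\le 2K/3$. In contrast, no number of complete views suffices.

Second, under two-sided density bounds, we show that the mean squared recovery error of *every* feasible point is at most a constant times its cost. The constant does not depend on the distortions, or on the power or dimension of the interference. This leads to a finite-sample guarantee of the same form as that of supervised regression.

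## II. Background

### A. Post-Nonlinear Models

The two-view model of [3] is

$$y_q=g_q\big(A_q[s^\top,c_q^\top]^\top\big)\in\mathbb R^{M_q},\qquad q=1,2. \tag{1}$$

Here $s\in\mathbb R^K$ is shared, $c_q\in\mathbb R^{R_q}$ is interference, and $g_q$ acts element-wise. Matching the views removes $g_q$ for generic $A_q$ when $K+R_q\le M_q\le R_q(R_q+1)/2$. The learned functions must be invertible and twice differentiable, and the learned matrices must have no zero entries.

The single-view model $y=g(As)\in\mathbb R^M$ is treated in [4] under similar constraints, for $K<M\le K(K+1)/2$. That work also bounds the mean squared second derivative of the remaining distortion at the rate $N^{-1/4}$, given $N$ samples. Both papers differentiate a matching equation twice, and we borrow this idea.

### B. General Nonlinear Models

If $y_q=g_q(s,c_q)$ with arbitrary invertible $g_q$, then $s$ is identifiable up to an invertible function [5]–[7]. Yao *et al.* [8] extend this to views that see subsets of the latent coordinates. These models cannot yield more, since each coordinate can be warped without changing the data. Gresele *et al.* [14] use independence to reduce the ambiguity to such coordinate-wise warps.

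The model closest to ours is $y_q=g_q(A_qs+c_q)$, studied by Han, Matthes and Shen [11]. They identify correlated subspaces exactly in the presence of noise. Their analysis needs Gaussian or Lancaster-type priors and, at finite width, a separation condition on the canonical correlations.

Some special cases of the geometry below are classical. The projections $s_1$, $s_2$, $s_1+s_2$ lead to Pexider's equation [15], and maps that preserve finitely many families of parallel lines are studied in [16]. Rigidity estimates from elasticity were used in representation learning in [17], for nearly isometric mixing.

## III. Nonlinear Multiview Analysis with Partial Views

We consider the model

$$y_q=g_q(A_qs,\;c_q),\qquad q=1,\dots,Q. \tag{2}$$

The vector $s\in\mathbb R^K$ is shared and square integrable. The unknown matrix $A_q\in\mathbb R^{d_q\times K}$ has rank $d_q$, where $1\le d_q\le K$. The interference $c_q$ takes values in any measurable space $\mathcal C_q$, and $g_q$ is an unknown measurable map. The dimensions $K,d_1,\dots,d_Q$ are known.

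We call the views *noiseless* if each $A_qs$ is a measurable function of $y_q$. This holds, for instance, when $g_q$ is an injective continuous map between Euclidean spaces. Noisy views are obtained by including the noise in $c_q$.

Only the row space $W_q\subseteq\mathbb R^K$ of $A_q$ matters. We therefore normalize $\mathbb E s=0$, $\mathbb E ss^\top=I$ and $A_qA_q^\top=I$. Let $A$ stack the $A_q$. "For almost every $A$" means that $(W_1,\dots,W_Q)$ avoids a null set that depends only on the dimensions and is invariant under changes of basis. This event has probability one when the unnormalized matrices have a joint density.

### A. A Function Learning Formulation

We seek square-integrable encoders $f_q(y_q)\in\mathbb R^{d_q}$, matrices $B_q\in\mathbb R^{d_q\times K}$, and a function $u\in\mathbb R^K$ of all the views:

$$\begin{aligned}\min_{u,\,B_q,\,f_q}\quad&\mathcal E=\sum_{q=1}^Q\mathbb E\,\|B_qu-f_q(y_q)\|^2\\ \text{s.t.}\quad&\mathbb Eu=0,\quad \mathbb Euu^\top=I,\quad B_qB_q^\top=I.\end{aligned}\tag{3}$$

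Under the constraints,

$$\sum_q\mathbb E\|u-B_q^\top f_q(y_q)\|^2=\mathcal E+\sum_q(K-d_q).$$

Thus (3) is the MAX-VAR criterion of deep GCCA [13], with encoders of output width $d_q$. It also has the form of the objective implemented in [3], with the autoencoder term deleted.

### B. Nonlinearity Removal

Our first definition adapts the "ubiquitously unanchored" condition of [3].

**Definition 1 (Unanchored Variables).** *Write $c=(c_1,\dots,c_Q)$, and let $\mu_q$ be some probability measure on $\mathcal C_q$.*

- *The latent variables are* unanchored *if $(s,c)$ has a density $p$ with respect to $ds\otimes\mu_1\otimes\cdots\otimes\mu_Q$ on $\mathcal S\times\prod_q\mathcal C_q$, where $\mathcal S$ is open and connected, and each $p(\cdot,c)$ is bounded away from zero on compact subsets of $\mathcal S$.*
- *They are* uniformly unanchored *if $(s,c)$ has a density in $[1/\kappa,\kappa]$ with respect to $\mu=\mu_0\otimes\mu_1\otimes\cdots\otimes\mu_Q$. Here $\mu_0$ is a nondegenerate Gaussian law, or the uniform law on a bounded connected Lipschitz domain.*

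Both conditions allow dependence among all the latent variables. Unlike [3], they require $s$ to have a density.

**Definition 2 (Complement Condition).** *The dimensions satisfy the complement condition if, for every $I\subseteq\{1,\dots,Q\}$,*

$$\sum_{q\in I}(K-d_q)\ge K\qquad\text{or}\qquad\sum_{q\notin I}d_q\ge K. \tag{4}$$

For generic $A$, this says that whenever some views have a linear feature of $s$ in common, the remaining views jointly see all of $s$. The name is taken from a similar property in phase retrieval [18].

**Theorem 1 (Nonlinearity Removal).** *Consider model (2) with noiseless views and unanchored latent variables.*

*(a) If (4) holds, then for almost every $A$ the minimum of (3) is zero, and every minimizer satisfies*

$$u=\Theta s,\qquad f_q(y_q)=\Theta_qA_qs\quad\text{for all }q$$

*almost surely, with orthogonal matrices $\Theta$ and $\Theta_q$.*

*(b) If (4) fails, then for every $A$ the same views are generated by another noiseless, unanchored model with the same dimensions, whose shared vector is not an affine function of $s$.*

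The proof is in Appendices A and B. Two points deserve comment.

First, no two views need to share a component. If every $d_q\le K/2$, generic row spaces meet pairwise only in zero. The information then lies in linear relations among three or more views.

Second, when row spaces do intersect, the views share infinitely many uncorrelated nonlinear features. The encoders could try to fill their outputs with these and discard the rest of $s$. Invertibility constraints are normally imposed to prevent such a collapse. Under (4), whitening alone prevents it.

### C. Stability

The next theorem applies to arbitrary encoders and allows noisy views.

**Theorem 2 (Global Error Bound).** *Assume (4) and uniformly unanchored latent variables. For almost every $A$, there is a constant $C=C(A,\mu_0,\kappa)$ with the following property. Take any square-integrable $f_q$, any $B_q$ with orthonormal rows, and any function $u$ of $(s,c)$ with $\frac12I\preceq\operatorname{Cov}u\preceq2I$. Put $\Theta=\mathbb E[us^\top]$ and $\Theta_q=B_q\Theta A_q^\top$. Then*

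$$\mathbb E\|u-\mathbb Eu-\Theta s\|^2\le C\mathcal E, \tag{5}$$

$$\|B_q\Theta-\Theta_qA_q\|_F^2+\mathbb E\|f_q-\mathbb Ef_q-\Theta_qA_qs\|^2\le C\mathcal E. \tag{6}$$

By (5), $\Theta\Theta^\top=\operatorname{Cov}u+O(\mathcal E)$. Hence $\Theta$ and $\Theta_q$ are nearly orthogonal at every feasible point of (3) with small cost. The constant involves neither the $g_q$ nor $\mu_1,\dots,\mu_Q$. In this sense, the immunity of linear CCA to strong interference carries over to model (2).

## IV. Implementation and Finite-Sample Analysis

Given $N>K$ independent samples, replace the expectations in (3) by sample means and $u$ by slack vectors $u_1,\dots,u_N$. The block coordinate descent of [3] adapts directly. The encoders take stochastic gradient steps, the slack vectors are updated by centering and an SVD, and each $B_q$ solves an orthogonal Procrustes problem. We do not prove that this procedure reaches a global optimum, so the next theorem includes an optimization error $\eta$.

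Let $f_\omega=(f_{1,\omega},\dots,f_{Q,\omega})$, with $\omega\in[-1,1]^P$, be a family of encoders, such as neural networks on bounded inputs. Assume that $\|f_\omega\|\le b$ and $\|f_\omega-f_{\omega'}\|\le L\|\omega-\omega'\|_\infty$ pointwise. For $\delta\in(0,1)$, define

$$\varepsilon_{\rm sup}=\min_\omega\sum_q\mathbb E\|f_{q,\omega}(y_q)-A_qs\|^2,\qquad \rho_N=\frac{P\log(2+LN)+\log(N/\delta)}{N}.$$

The number $\varepsilon_{\rm sup}$ is the best error of this family when the labels $A_qs$ are supplied. It accounts for both noise and limited expressive power.

**Theorem 3 (Finite-Sample Recovery).** *Under the assumptions of Theorem 2, the following holds with probability at least $1-\delta$. Every feasible point of the sample problem over this family, with cost within $\eta$ of the minimum, satisfies*

$$\sum_q\ \min_{\Theta_q\ \rm orthogonal}\mathbb E\|\hat f_q(y_q)-\Theta_qA_qs\|^2\le C'(\varepsilon_{\rm sup}+\rho_N+\eta),$$

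*where $C'$ depends only on $A,\mu_0,\kappa$ and $b$.*

The proof is in Appendix C. For noiseless views, a fixed family that contains the true encoders, and $\eta=0$, the mean squared error is $O(\log N/N)$.

## V. Examples

### A. Number of Views

If all $d_q=d<K$, condition (4) is equivalent to

$$Q\ \ge\ \Big\lceil\frac Kd\Big\rceil+\Big\lceil\frac K{K-d}\Big\rceil-1 .$$

Three views suffice when $d=K/2$, and four when $K/3\le d\le2K/3$. For $d\le K/2$, one needs just one view more than it takes to see all of $s$. The condition always fails for two views, and it fails when all $d_q=K$. This agrees with the nonlinear ambiguity in [5]–[7].

### B. Post-Nonlinear Mixtures

When each scalar channel is treated as a view, genericity can be replaced by an explicit condition.

**Proposition 1.** *Let $K\ge2$ and all $d_q=1$. Suppose that the rows of $A$ span $\mathbb R^K$ and cannot be split into two nonempty groups whose spans meet only in zero. Then Theorems 1(a), 2 and 3 hold for this $A$, under their remaining assumptions.*

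The proof is in Appendix D. For the model of [4] with $K\ge2$, this covers every $M>K$. It also covers model (1) with generic $A_q$, $M_q\ge K+R_q$ and $K+R_1+R_2\ge2$, taking $(s,c_1,c_2)$ as the latent vector. Thus, for unanchored variables, criterion (3) needs no upper bound on the number of channels.

### C. Why Genericity Is Needed

Take $K=5$, $Q=4$ and $d_q=2$, which satisfy (4). For distinct $t_q$ and $s=(x,w)\in\mathbb R^2\times\mathbb R^3$, let the unnormalized projections be

$$A_qs=(x_1+t_qx_2,\ \ w_1+t_qw_2+t_q^2w_3).$$

Any two row spaces meet only in zero and any three span $\mathbb R^5$, as in the generic case. Yet the map $(x,w)\mapsto(x,\,w+(x_1^2,2x_1x_2,x_2^2))$ acts on every projection by $(\alpha,\beta)\mapsto(\alpha,\beta+\alpha^2)$, and the $g_q$ can absorb it. Rank conditions of this kind are therefore not enough to prove Theorem 1.

## VI. Conclusion

For noiseless nonlinear views of generic projections of unanchored variables, the complement condition is necessary and sufficient for linear identifiability. Deep GCCA attains this threshold without an invertibility constraint, and it is stable under two-sided density bounds. Our constants come from a compactness argument and are not explicit. Estimating them, selecting the dimensions from data, and guaranteeing global optimization remain open.

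## Appendix A: Generic Subspace Arrangements

We use representations of the quiver with arrows $q\to0$, for $q=1,\dots,Q$. A representation $X$ consists of finite-dimensional complex spaces $X_0,\dots,X_Q$ and linear maps $X_q\to X_0$. Its dimension vector is written $x$, and likewise for other letters.

If the maps are injective, $X$ is an *arrangement* of subspaces $X_q\subseteq X_0$. A morphism of arrangements is a linear map $X_0\to Y_0$ that sends each $X_q$ into $Y_q$. A morphism is called injective or surjective if it is so at every vertex. We set $(X\otimes X')_q=X_q\otimes X'_q$ for $q=0,\dots,Q$. Let $W$ be the arrangement of the complexified row spaces in $\mathbb C^K$.

**Proposition 2.** *If (4) holds, then almost every $A$ has the following property.*

$(\star)$ *No nonzero subrepresentation of a direct power $(W\otimes W)^m$ has the dimension vector of a quotient of $W$.*

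We use four published facts. Throughout, $\operatorname{Ext}$ means $\operatorname{Ext}^1$.

**(F1)** (See [19].) One has

$$\dim\operatorname{Hom}(X,Y)-\dim\operatorname{Ext}(X,Y)=\langle x,y\rangle:=x_0y_0-\sum_{q\ge1}x_q(y_0-y_q).$$

If $\operatorname{Ext}(X,Y)=0$, then $\operatorname{Ext}(X',Y')=0$ for every subrepresentation $X'$ of $X$ and every quotient $Y'$ of $Y$.

**(F2)** (Happel and Ringel [20, Lemma 4.1].) If $X,Y$ are indecomposable and $\operatorname{Ext}(X,Y)=0$, then every nonzero morphism $Y\to X$ is injective or surjective.

**(F3)** (King [21].) For a linear form $\theta$, call $X\ne0$ *$\theta$-stable* if $\theta(x)=0$ and $\theta$ is negative on its nonzero proper subrepresentations. Then $\operatorname{End}X=\mathbb C$. In a direct sum of $\theta$-stable representations, subrepresentations have $\theta\le0$ and quotients have $\theta\ge0$. Those with $\theta=0$ are direct sums of copies of the summands.

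**(F4)** (Kac's canonical decomposition [22], with Schofield [19, Theorem 6.1].) For each dimension vector, all representations in a nonempty Zariski-open set have the form $\bigoplus_iX^i$, where $\operatorname{Ext}(X^i,X^j)=0$ for $i\ne j$, and $X^i$ is stable for $\theta_i=\langle x^i,\cdot\rangle-\langle\cdot,x^i\rangle$.

**Lemma 1.** *Let $X,X'$ be arrangements with only scalar endomorphisms and with $x_0,x'_0\ge2$. Let $Y$ be an arrangement such that every nonzero morphism from $Y$ to $X$ or to $X'$ is injective or surjective. If $\operatorname{Hom}(Y,X\otimes X')\ne0$, then $y_0=1$.*

*Proof.* Let $\Phi:Y\to X\otimes X'$ be nonzero. A functional $\varphi$ on $X'_0$ gives a morphism $\Phi_\varphi=(\mathrm{id}\otimes\varphi)\Phi:Y\to X$. It kills $Y_q$ whenever $\varphi(X'_q)=0$. Define $\Phi^\psi:Y\to X'$ symmetrically, for functionals $\psi$ on $X_0$.

Suppose that $y_0\le x_0$. Then every nonzero $\Phi_\varphi$ is injective on $Y_0$. So $\Phi_\varphi=0$ whenever $Y_q\ne0$ and $\varphi(X'_q)=0$. Consequently

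$$\Phi(Y_0)\subseteq X_0\otimes\bigcap_{q:\,Y_q\ne0}X'_q ,$$

and the intersection contains some $\xi\ne0$. For any nonzero functional $\chi$ on $Y_0$, the map $\chi(\cdot)\xi$ is a morphism $Y\to X'$ of rank one. It is not surjective, since $x'_0\ge2$. So it is injective, and $y_0=1$. The case $y_0\le x'_0$ is symmetric.

Suppose finally that $y_0>\max(x_0,x_0')$. All nonzero morphisms from $Y$ to $X$ or $X'$ are then surjective. Some $\Phi^\psi$ is nonzero, hence onto $X'_0$, and $\psi\Phi_\varphi=\varphi\Phi^\psi$. It follows that $\Phi_\varphi\neq0$ for every $\varphi\ne0$.

If $X'_q\ne X'_0$, choose $\varphi\neq0$ vanishing on $X'_q$. This gives $X_q=\Phi_\varphi(Y_q)=0$. Symmetrically, $X_q\ne X_0$ implies $X'_q=0$. Since $\operatorname{End}X=\mathbb C$ and $x_0\ge2$, some $q$ has $0\ne X_q\ne X_0$. For this $q$ we get both $X'_q=X'_0$ and $X'_q=0$, a contradiction. ∎

*Proof of Proposition 2.* For almost every real $A$, the arrangement $W=\bigoplus_iX^i$ is as in (F4). Moreover, for all sets $I$,

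$$\bigcap_{q\in I}W_q\ne0\iff\sum_{q\in I}(K-d_q)<K,\qquad \sum_{q\notin I}W_q\ne\mathbb C^K\iff\sum_{q\notin I}d_q<K. \tag{7}$$

If a summand had $x^i_0=1$, then by (7) the set $I=\{q\ge1:X^i_q\ne0\}$ would violate (4). So all $x_0^i\ge2$.

By (F2) and $\operatorname{End}X^i=\mathbb C$, Lemma 1 applies to any three summands. It gives $\operatorname{Hom}(W,W\otimes W)=0$.

Suppose that $0\ne Z\subseteq(W\otimes W)^m$ has the same dimension vector $z$ as a quotient $W'$ of $W$. Then

$$\operatorname{Hom}(W,Z)=0. \tag{8}$$

Contracting the second tensor factor with a basis of functionals also embeds $Z$ in $W^{n}$, where $n=mK$.

*Step 1: Summands without self-extensions.* Write $W=R\oplus X$, where $R$ collects the summands with $\operatorname{Ext}(X^i,X^i)=0$. Then $\operatorname{Ext}(R,W)=0$, and so $\operatorname{Ext}(R,W')=0$. By (F1) and (8),

$$\dim\operatorname{Hom}(R,W')=\langle r,z\rangle=-\dim\operatorname{Ext}(R,Z).$$

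Both sides must vanish. Hence $\operatorname{Ext}(R,Z)=0$, and $W'$ is a quotient of $X$. In particular $X\neq0$.

*Step 2: The other summands are stable for a common form.* Let $X^i,X^j$ be summands of $X$ with $i\neq j$, so that $\operatorname{Ext}(X^j,X^i)=0$. By (F1), an injection $X^i\to X^j$ would force $\operatorname{Ext}(X^i,X^i)=0$, and a surjection would force $\operatorname{Ext}(X^j,X^j)=0$. Thus (F2) gives $\operatorname{Hom}(X^i,X^j)=0$. Therefore

$$\langle x^i,x^j\rangle=0\quad(i\ne j),\qquad\langle x^i,x^i\rangle\le0. \tag{9}$$

Write $|y|=\sum_{q\ge1}y_q$, and put

$$\theta(y)=\langle x,y\rangle-\langle y,x\rangle=x_0|y|-y_0|x|.$$

By (9), the ratios $|x^i|/x^i_0$ agree for all summands of $X$. So $\theta$ is a positive multiple of each corresponding $\theta_i$, and every summand of $X$ is $\theta$-stable. By Step 1 and (F3), $\theta(z)\ge0$.

*Step 3: $\operatorname{Ext}(W,Z)=0$.* Put $Z'=Z\cap R^n$ and $Z''=Z/Z'$. The latter embeds in $X^n$, so $\theta(z'')\le0$. We have $\operatorname{Hom}(X,Z')=0$ by (8), and $\operatorname{Ext}(Z',X)=0$ by (F1). Hence

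$$\theta(z')=-\dim\operatorname{Ext}(X,Z')-\dim\operatorname{Hom}(Z',X)\le0 .$$

It follows that $\theta(z)=\theta(z')=\theta(z'')=0$ and $\operatorname{Ext}(X,Z')=0$.

By (F3), $Z''$ is a direct sum of copies of summands of $X$. So the sequence $0\to Z'\to Z\to Z''\to0$ splits, and (8) forces $Z''=0$. Thus $\operatorname{Ext}(X,Z)=0$. Together with Step 1, this gives $\operatorname{Ext}(W,Z)=0$.

Since $\theta(z)=0$, the quotient $W'$ is also a direct sum of copies of summands of $X$. By (9),

$$\langle z,z\rangle\le0. \tag{10}$$

*Step 4: Contradiction.* Let $Y$ be an indecomposable summand of $Z$. It has $\operatorname{Ext}(X^i,Y)=0$ for all $i$, and it maps nontrivially to some $X^i\otimes X^j$. By (F2) and Lemma 1, $y_0=1$.

Put $I=\{q\ge1:Y_q\ne0\}$. The embedding $Y\subseteq W^n$ and (7) give $\sum_{q\in I}(K-d_q)<K$. Since $\operatorname{Hom}(W,Y)=\operatorname{Ext}(W,Y)=0$, we have $\langle w,y\rangle=0$, that is, $\sum_{q\notin I}d_q=K$.

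Let $Y'$ be another such summand, with set $J$. Then

$$K\,|I\setminus J|=\sum_{q\in I\setminus J}(K-d_q)+\sum_{q\in I\setminus J}d_q\le\sum_{q\in I}(K-d_q)+\sum_{q\notin J}d_q<2K .$$

So $\langle y,y'\rangle=1-|I\setminus J|\ge0$, while $\langle y,y\rangle=1$. Summing over all pairs of summands gives $\langle z,z\rangle>0$, contradicting (10). ∎

## Appendix B: Proofs of Theorems 1 and 2

The positive results use only $(\star)$ and the fact that $A$ has full column rank. Both hold almost everywhere under (4).

Write $h_q=f_q\circ g_q$ and $r_q=B_qu-h_q(A_qs,c_q)$. Let $B$ stack the $B_q$, and let $U$ be the arrangement of their row spaces $U_q$. Working over $\mathbb R$, define

$$V=V(B)=\bigcap_{T\in\operatorname{Hom}(U,\,W\otimes W)}\ker T\ \subseteq\mathbb R^K .$$

The next lemma follows the classical proof of Korn's inequality [23]. It expresses second derivatives of the unknown through derivatives of the residual.

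**Lemma 2.** *Let $\lambda\in V$, and let $u$ be a square-integrable function of $(s,c)$.*

*(a) If the variables are unanchored and $\mathcal E=0$, then $\lambda^\top u$ is almost surely an affine function of $s$.*

*(b) If they are uniformly unanchored, then $\lambda^\top u$ is within $C\|\lambda\|\sqrt{\mathcal E}$ in $L^2$ of an affine function of $s$, where $C=C(A,B,\mu_0,\kappa)$.*

*(c) If $V(B)=\mathbb R^K$, the same is true on a neighborhood of $B$, and one constant in (b) serves this neighborhood.*

*Proof.* We begin with two algebraic observations.

First, $V\subseteq\sum_{j\ne q}U_j$ for every $q$. Indeed, let a functional $\varphi$ vanish on this sum, and take $0\ne\xi\in W_q$. Then $\varphi(\cdot)\,\xi\otimes\xi$ is a morphism $U\to W\otimes W$, so $\varphi$ vanishes on $V$. Hence, for each $q$, there are vectors $\alpha_j$ with

$$\lambda^\top u=\sum_{j\ne q}\alpha_j^\top(h_j+r_j). \tag{11}$$

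None of these $h_j$ involves $c_q$.

Second, view $\mathbb R^K\otimes\mathbb R^K$ as the space of $K\times K$ matrices. A linear map $T$ is a morphism $U\to W\otimes W$ exactly when

$$T(a)v=0,\quad v^\top T(a)=0\qquad\text{for all }q,\text{ all rows }a\text{ of }B_q,\text{ and all }v\in\ker A_q. \tag{12}$$

Each entry of $T(\lambda)$ is a linear functional of $T$ that vanishes on the solutions of (12). It is therefore a fixed linear combination of entries of the left sides of (12).

Now suppose that $B_qF(s)=H_q(A_qs)+e_q(s)$ on $\mathcal S$, with $F$ and $e=(e_q)$ locally integrable. Apply the last identity to the distribution-valued map $T(a)=\nabla^2(a^\top F)$. A derivative along $\ker A_q$ annihilates $H_q(A_qs)$. We obtain

$$\nabla^2(\lambda^\top F)=\mathcal L(\nabla^2e), \tag{13}$$

where $\mathcal L$ is a constant linear map that depends only on $A$, $B$ and $\lambda$. Both $\mathcal L$ and the $\alpha_j$ can be chosen linear in $\lambda$.

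(a) The latent law has the same null sets as a product measure. By (11) and Fubini's theorem, $\lambda^\top u$ is almost surely a function of $s$ alone. For almost every $c$, the function $F=u(\cdot,c)$ is locally integrable and satisfies (13) with $e=0$. Since $\mathcal S$ is connected, $\lambda^\top F$ is affine.

(b) Up to factors depending on $\kappa$, we may use the norm of $L^2(\mu)$. Let $E_q$ be the orthogonal projection that averages over $c_q$, and set $F=E_1\cdots E_Qu$. By telescoping and (11),

$$\|\lambda^\top(u-F)\|\le\sum_q\|(I-E_q)\lambda^\top u\|\le C\|\lambda\|\,\|r\|.$$

The function $\phi=\lambda^\top F$ satisfies (13) with $e=E_1\cdots E_Qr$, and $\|e\|\le\|r\|$. It remains to bound the distance from $\phi$ to the affine functions by $C\|\lambda\|\|e\|$.

On a bounded Lipschitz domain, Nečas's inequality [24] states that for every integer $k$ and $\phi\in H^k$,

$$\|\phi\|_{H^k}\le C(\|\phi\|_{H^{k-1}}+\|\nabla\phi\|_{H^{k-1}}).$$

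Applying it to $\phi$ with $k=0$ and to $\nabla\phi$ with $k=-1$ gives $\|\phi\|_{L^2}\le C(\|\phi\|_{H^{-1}}+\|\nabla^2\phi\|_{H^{-2}})$. The embedding $L^2\subset H^{-1}$ is compact, so the usual compactness argument yields

$$\min_{\ell\ \rm affine}\|\phi-\ell\|_{L^2}\le C\|\nabla^2\phi\|_{H^{-2}}.$$

By (13), the right side is at most $C\|\lambda\|\|e\|$.

In the Gaussian case, change variables to make $\mu_0$ standard. Test (13) against Hermite polynomials times the Gaussian density, which is justified by a cutoff. This shows that (13) holds separately for the components $\phi^{(k)},e^{(k)}$ of each Hermite degree $k$. We have $\|\nabla^2\phi^{(k)}\|^2=k(k-1)\|\phi^{(k)}\|^2$, and likewise for $e^{(k)}$. Hence $\|\phi^{(k)}\|\le C\|\lambda\|\|e^{(k)}\|$ for $k\ge2$. Summing the squares proves (b).

(c) If $V=\mathbb R^K$, the system (12) has only the zero solution, and each matrix $[B_j]_{j\ne q}$ has full column rank. These systems depend continuously on $B$. They therefore have uniformly bounded left inverses nearby, which bound the coefficients in (11) and (13). ∎

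**Lemma 3.** *Assume $(\star)$. If an injective linear map $T:V\to\mathbb R^K$ sends $V\cap U_q$ into $W_q$ for all $q$, then $V=\mathbb R^K$.*

*Proof.* Regard $V$ as the arrangement with subspaces $V\cap U_q$. A basis of $\operatorname{Hom}(U,W\otimes W)$ embeds $U/V$ in a direct power of $W\otimes W$. The map $T$ embeds $V$ in $W$. Since $U$ and $W$ have the same dimension vector, so do $U/V$ and $W/TV$. After complexification, $(\star)$ gives $U/V=0$. ∎

*Proof of Theorem 1(a).* The vector $s$ is a function of the views, because $A$ has full column rank. The choice $u=s$, $B_q=A_q$, $f_q(y_q)=A_qs$ has zero cost.

Take any minimizer and put $\Theta=\mathbb E[us^\top]$. By Lemma 2(a), $\lambda^\top u=\lambda^\top\Theta s$ for $\lambda\in V$. So $\Theta^\top$ is isometric on $V$. If $\lambda\in V\cap U_q$, then $\lambda^\top\Theta s$ is a function of $(A_qs,c_q)$. Fixing $c_q$ and differentiating along $\ker A_q$ shows that $\Theta^\top\lambda\in W_q$.

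Lemma 3 gives $V=\mathbb R^K$. Thus $u=\Theta s$ with $\Theta$ orthogonal. The rows of $B_q\Theta$ form an orthonormal basis of $W_q$, so $f_q(y_q)=B_q\Theta s=\Theta_qA_qs$ with $\Theta_q$ orthogonal. ∎

*Proof of Theorem 1(b).* Let $I$ violate (4). Counting dimensions gives nonzero vectors $\xi\in\bigcap_{q\in I}W_q$ and $v\in\bigcap_{q\notin I}\ker A_q$. Scale them so that $|\xi^\top v|<1$. Then

$$F(s)=s+v\sin(\xi^\top s)$$

is a diffeomorphism of $\mathbb R^K$ that is affine on no open set.

For $q\notin I$, let $F_q$ be the identity. For $q\in I$, let $F_q(x)=x+A_qv\sin\big((A_q\xi)^\top x\big)$. This is a diffeomorphism, since $(A_q\xi)^\top A_qv=\xi^\top v$. In both cases $A_qF(s)=F_q(A_qs)$.

The vector $\tilde s=F(s)$ and the maps $\tilde g_q(x,c_q)=g_q(F_q^{-1}(x),c_q)$ therefore generate the same views. This model is noiseless and unanchored, and an affine change of variables restores the normalization. ∎

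*Proof of Theorem 2.* Centering $u$ and the $f_q$ does not increase $\mathcal E$, so assume that they are centered. There is $\gamma=\gamma(A,\mu_0,\kappa)>0$ such that

$$\|a^\top s-h(A_qs,c_q)\|_{L^2}\ge\gamma\operatorname{dist}(a,W_q)\qquad\text{for all }a\text{ and }h. \tag{14}$$

Indeed, under $\mu$ the left side is at least $\|a^\top s-\mathbb E_{\mu_0}[a^\top s\mid A_qs]\|$. This is a seminorm in $a$ that vanishes exactly on $W_q$.

Let $m(B)$ be the infimum of $\sqrt{\mathcal E}$ over all laws, distortions, encoders and $u$ allowed in the theorem, with $A,\mu_0,\kappa$ and $B$ fixed. Since $\operatorname{Cov}u\preceq2I$, the function $m$ is Lipschitz on the compact set of admissible $B$.

Suppose that $m(B)=0$, and take a sequence with $\mathcal E\to0$. The matrices $\Theta$ are bounded, so we may assume that they converge. The function $\lambda^\top\Theta s$ is the best affine approximation of $\lambda^\top u$. Lemma 2(b) therefore gives

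$$\|\lambda^\top(u-\Theta s)\|_{L^2}\to0\qquad\text{for }\lambda\in V(B).$$

In the limit, $\|\Theta^\top\lambda\|^2\ge\|\lambda\|^2/2$ on $V$. Also $\Theta^\top(V\cap U_q)\subseteq W_q$, by (14). Lemma 3 gives $V(B)=\mathbb R^K$.

The zero set of $m$ is compact. By Lemma 2(b,c), inequality (5) holds with one constant on an open neighborhood of this set. Outside the neighborhood, $m$ has a positive lower bound, while the left side of (5) is at most $2K$. This proves (5) for all $B$.

Finally, (5) implies $\mathbb E\|f_q-B_q\Theta s\|^2\le C\mathcal E$. Applying (14) to the rows of $B_q\Theta$ gives $\|B_q\Theta(I-A_q^\top A_q)\|_F^2\le C\mathcal E$. These two bounds yield (6). ∎

## Appendix C: Proof of Theorem 3

Put $\Delta=\varepsilon_{\rm sup}+\rho_N+\eta$. The left side of the claim is bounded, so we may assume that $\Delta$ is below any fixed constant. Write $\hat{\mathbb E}$ for the sample mean.

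Take $1/N$-nets of the encoder family and of the orthogonal projectors $\Pi$ on its output space. Apply Hoeffding's and Bernstein's inequalities with a union bound, using $\operatorname{Var}\|\Pi f_\omega\|^2\le b^2\,\mathbb E\|\Pi f_\omega\|^2$. With probability at least $1-\delta$, the following hold for all $\omega$ and $\Pi$:

(i) The sample and population moments of $f_\omega$ of orders one and two differ by $O(\sqrt{\rho_N})$.

(ii) Each of $\mathbb E\|\Pi f_\omega\|^2$ and $\hat{\mathbb E}\|\Pi f_\omega\|^2$ is at most twice the other plus $O(\rho_N)$.

*Step 1: The sample cost is $O(\Delta)$.* Let $f^\circ$ attain $\varepsilon_{\rm sup}$. Then

$$\mathbb E\|A^\dagger f^\circ-s\|^2=O(\varepsilon_{\rm sup}),\qquad\mathbb E\|(I-AA^\dagger)f^\circ\|^2\le\varepsilon_{\rm sup}.$$

By (i), $A^\dagger f^\circ$ has sample mean $O(\sqrt\Delta)$ and sample covariance $I+O(\sqrt\Delta)$. Centering and whitening move its values by $O(\sqrt\Delta)$ in root mean square. Use the whitened values as slack vectors, with $B=A$. By (ii), this feasible point has cost $O(\Delta)$. Hence so does any $\eta$-optimal point $(u_\ell,\hat B,\hat f)$.

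*Step 2: $\hat B$ is well conditioned.* Let $f$ have mean $\bar f$ and covariance $\Sigma$. By the Procrustes formula, the minimum cost over centered white $u$ is

$$\|\bar f\|^2+\operatorname{tr}\Sigma+\operatorname{tr}(B^\top B)-2\operatorname{tr}\big[(B^\top\Sigma B)^{1/2}\big].$$

This holds in the sample, and also in the population when $u$ ranges over functions of $(s,c)$. The expression is uniformly continuous on bounded sets. By (i) and Step 1, some white $u$ therefore gives $(\hat B,\hat f)$ an arbitrarily small population cost, once $\Delta$ is small enough.

By Theorem 2, each $\hat B_q\Theta$ is then close to $\Theta_qA_q$, with $\Theta$ and $\Theta_q$ nearly orthogonal. So $\sigma_{\min}(\hat B)\ge\sigma_{\min}(A)/2$.

*Step 3: The rate.* Put $\hat u=\hat B^\dagger\hat f$. On the sample, it differs from the slack vectors by $O(\sqrt\Delta)$ in root mean square. By (i), $\operatorname{Cov}\hat u=I+O(\sqrt\Delta)$ and $\mathbb E\hat f=O(\sqrt\Delta)$. By (ii), the population cost of $(\hat u,\hat B,\hat f)$ is

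$$\mathbb E\|(I-\hat B\hat B^\dagger)\hat f\|^2=O(\Delta).$$

Theorem 2 now gives $\mathbb E\|\hat f_q-\Theta_qA_qs\|^2=O(\Delta)$ and $\Theta_q\Theta_q^\top=I+O(\sqrt\Delta)$. Replacing $\Theta_q$ by its orthogonal polar factor changes it by $O(\sqrt\Delta)$, which proves the claim. ∎

## Appendix D: Proof of Proposition 1

It suffices to verify $(\star)$. Consider all index sets of rows that form a basis, and let $\tau_q>0$ be the fraction of them that contain $q$. Put $\theta(y)=\sum_{q\ge1}\tau_qy_q-y_0$, so that $\theta(w)=0$.

Let $Y$ be a nonzero proper subrepresentation of $W$. If $y_0=K$, some $y_q$ vanishes, and $\theta(y)<0$. Otherwise, $\sum_q\tau_qy_q$ is at most the average number of basis rows in $Y_0$, which is at most $y_0$. Equality would force every basis to have exactly $y_0$ rows in $Y_0$. The rows inside and outside $Y_0$ would then have ranks $y_0$ and $K-y_0$, which is a forbidden split. So $W$ is $\theta$-stable.

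Suppose that $0\ne Z\subseteq(W\otimes W)^m\subseteq W^{mK}$ has the dimension vector of a quotient of $W$. By (F3), $\theta(z)=0$, and $Z$ contains a copy of $W$. This contradicts Lemma 1 with $X=X'=Y=W$. ∎

For model (1), any $R_1+1$ rows of the first view and any $K+R_2$ rows of the second almost surely form a minimal dependent set. To see this, note that the first group has, up to scale, one combination that cancels $c_1$. The second group expresses the resulting functional of $s$ uniquely, and all these coefficients are generically nonzero. A minimal dependent set lies on one side of any split with independent spans. Every row of the first view shares such a set with every row of the second, so no split exists and Proposition 1 applies.

## References

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, 1936.

[2] M. S. Ibrahim and N. D. Sidiropoulos, "Cell-edge interferometry: Reliable detection of unknown cell-edge users via canonical correlation analysis," in *Proc. IEEE SPAWC*, 2019.

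[3] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-based implementation," in *Proc. IEEE SAM*, 2020. Extended version: *IEEE Trans. Signal Process.*, vol. 68, 2020, arXiv:1909.09177.

[4] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022.

[5] J. von Kügelgen *et al.*, "Self-supervised learning with data augmentations provably isolates content from style," in *Proc. NeurIPS*, 2021.

[6] Q. Lyu, X. Fu, W. Wang, and S. Lu, "Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective," in *Proc. ICLR*, 2022.

[7] P. A. Karakasis and N. D. Sidiropoulos, "Revisiting deep generalized canonical correlation analysis," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[8] D. Yao *et al.*, "Multi-view causal representation learning with partial observability," in *Proc. ICLR*, 2024.

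[9] R. S. Zimmermann *et al.*, "Contrastive learning inverts the data generating process," in *Proc. ICML*, 2021.

[10] Z. Han, S. Matthes, and H. Shen, "Provable affine identifiability of nonlinear CCA under latent distributional priors," in *Proc. AISTATS*, 2026, arXiv:2510.04758.

[11] Z. Han, S. Matthes, and H. Shen, "Provable subspace identification of nonlinear multi-view CCA," in *Proc. UAI*, 2026, arXiv:2602.23785.

[12] "Sufficient conditions for the identifiability of exponential-family recognition-parametrised models," arXiv:2612.49199.

[13] A. Benton *et al.*, "Deep generalized canonical correlation analysis," arXiv:1702.02519, 2017.

[14] L. Gresele *et al.*, "The incomplete Rosetta stone problem: Identifiability results for multi-view nonlinear ICA," in *Proc. UAI*, 2019.

[15] J. Aczél, *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[16] S. Artstein-Avidan and B. A. Slomka, "The fundamental theorems of affine and projective geometry revisited," *Commun. Contemp. Math.*, vol. 19, 2017.

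[17] S. Buchholz and B. Schölkopf, "Robustness of nonlinear representation learning," in *Proc. ICML*, 2024, arXiv:2503.15355.

[18] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

[19] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, vol. 65, pp. 46–64, 1992.

[20] D. Happel and C. M. Ringel, "Tilted algebras," *Trans. Amer. Math. Soc.*, vol. 274, pp. 399–443, 1982.

[21] A. D. King, "Moduli of representations of finite dimensional algebras," *Quart. J. Math.*, vol. 45, pp. 515–530, 1994.

[22] V. G. Kac, "Infinite root systems, representations of graphs and invariant theory, II," *J. Algebra*, vol. 78, pp. 141–162, 1982.

[23] G. Duvaut and J.-L. Lions, *Inequalities in Mechanics and Physics*. Springer, 1976.

[24] C. Amrouche and V. Girault, "Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension," *Czechoslovak Math. J.*, vol. 44, pp. 109–140, 1994.
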